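\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Mn}{\operatorname{M}_n(\mathbb R)}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Imax}{\mathcal I^b_{\max}}

\title{Limits of convergence for two piecewise linear solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radons and Rump stated that the signed Gaussian elimination and the full step
Newton method both solve the absolute value equation $z-A|z|=b$ if $A$ is strictly
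diagonally dominant with $\|A\|_\infty\le 2/3$, or if $|A|$ is symmetric and
tridiagonal with $\|A\|_\infty<1$. We show that the second statement is false for
both solvers. For the elimination the optimal dimension-independent norm bound is
$3/5$. More generally, it is $(2d-1)/(4d-3)$ if $|A|$ is symmetric with at most
$d\ge2$ nonzero off-diagonal entries per row. For the Newton method the optimal bound
in the symmetric tridiagonal class lies in $(3/5,2/3]$, and $2/3$ is the exact threshold for
cycles of length three. In the diagonally dominant class the optimal bound for the
Newton method is $2\sqrt2-2$.
\end{abstract}

\section{Introduction}

Given a matrix $A$ in the space $\Mn$ of real $n\times n$ matrices and a vector
$b\in\R^n$, the \textit{absolute value equation} (AVE) asks for $z\in\R^n$ with
\begin{align}\label{ave}
z-A|z|=b\,.
\end{align}
It originates in Rohn's work on linear interval equations \cite{Roh89}, is
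equivalent to the linear complementarity problem \cite{MM06}, and serves as a normal
form for piecewise linear systems \cite{GBRS15}. If $\|A\|_\infty<1$, the map
$z\mapsto b+A|z|$ is a contraction, so that \eqref{ave} has exactly one solution.

This note is about two solvers, the \textit{signed Gaussian elimination} (SGE) of
\cite{Rad16} and the \textit{full step Newton method} (FN) of \cite{BC08,GBRS15}.
According to Radons and Rump \cite[Thms.~3.1, 4.1, 5.1]{RR20}, the SGE is correct
and the FN method needs at most $n+1$ iterations in each of the following
cases:\footnote{Statements from \cite{RR20} and \cite{Rad16} are quoted from the
arXiv versions listed in the references. For the SGE, the tridiagonal case is already
stated in \cite[Thm.~3.1, Prop.~4.5]{Rad16}, there without symmetry.}
\begin{enumerate}
\item[(1)] $\|A\|_\infty<\frac12$.
\item[(2)] $\|A\|_\infty\le\frac12$ and $A$ is irreducible.
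\item[(3)] $\|A\|_\infty\le\frac23$ and $A$ is strictly diagonally dominant.
\item[(4)] $\|A\|_\infty<1$ and $|A|$ is symmetric and tridiagonal.
\end{enumerate}

Some limits of these results are known. For the SGE the constants in (1)--(3) are
sharp \cite{Rad16}. For the FN method, a cyclic Toeplitz example in
\cite[Sec.~7]{GBRS15} shows that $1/2$ cannot be raised for general matrices.
Further cycles of the method were found for complementarity problems with a
$P$-matrix \cite{BG12} and for equations $\max(0,x)+Tx=b$ with a symmetric positive
definite $T$ \cite{ABH22}. Chen and Xia \cite{CX26} recently showed that changing
only the sign of a largest mismatched entry in each step gives termination
whenever $\|A\|_\infty<1$. To our knowledge, statement (4) has not been questioned,
and the optimal constant in (3) was not known for the FN method. We prove the
following.
\begin{itemize}
\item Statement (4) fails for both solvers, already for $n=3$.
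\item If $|A|$ is symmetric with at most $d\ge2$ nonzero off-diagonal entries per
row, both solvers succeed for $\|A\|_\infty\le(2d-1)/(4d-3)$. For the SGE this is
sharp for every $d$, and the correct constant in (4) is $3/5$.
\item For every $r>2/3$ the FN method has a cycle of length three on some symmetric
tridiagonal matrix of norm less than $r$. No such cycle exists if $|A|$ is symmetric
and $\|A\|_\infty<2/3$. The correct constant in (4) for the FN method lies in
$(3/5,2/3]$. We do not determine it exactly.
\item For the FN method the constant in (3) can be raised to
$2\sqrt2-2\approx0.828$, and no further.
\end{itemize}
Sharpness always refers to bounds that hold in all dimensions.

\textit{Content and structure:}
Section \ref{sec:prelim} describes the solvers and the induction on which their
analysis rests. Section \ref{sec:unify} corrects and extends the fourth case of the unifying
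theorem of \cite{RR20}. Sections \ref{sec:sge} and \ref{sec:fn} contain the bounds
and the extremal examples for the two solvers, and Section \ref{sec:compare} sets
them side by side.

\section{Preliminaries}\label{sec:prelim}

We mostly keep the notation of \cite{RR20}. Thus $[n]\equiv\{1,\dots,n\}$, moduli and
inequalities are understood entrywise, and $\rho$ is the spectral radius. The vector
of ones is $\one$, the unit vectors are $e_i$, and
$$
R_i\equiv\sum_{j\ne i}|a_{ij}|\,,\qquad
\Imax\equiv\{\,i\in[n]:|b_i|=\|b\|_\infty\}\,.
$$
The matrix $A$ is strictly diagonally dominant if $|a_{ii}|>R_i$ for all $i$.
A \textit{signature} is a diagonal matrix $S$ with diagonal entries $s_i=\pm1$.
The signature $S_z$ of a vector $z$ has $s_i=1$ exactly if $z_i\ge0$.
Throughout, $\|A\|_\infty<1$. We write $z^*$ for the solution of \eqref{ave} and put
$z(S)\equiv(I-AS)^{-1}b$, so that $z^*=z(S_{z^*})$.

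The FN method starts from any $z^0\in\R^n$ and computes $z^{k+1}=z(S_k)$, where
$S_k\equiv S_{z^k}$ has the signs $s^k_i$. Equivalently,
\begin{align}\label{fn}
z^k=b+Aw^k\,,\qquad\text{where}\quad w^k\equiv S_{k-1}z^k\quad(k\ge1)\,.
\end{align}
If $z^{k+1}=z^k$, then $z^k=z^*$. As there are finitely many signatures, the method
either reaches $z^*$ or enters a \textit{cycle}, that is, a nonconstant periodic
sequence of iterates. We say that it \textit{terminates in $n+1$ iterations} for $A$
if $z^{n+1}=z^*$ for all $b$ and all $z^0$.

An \textit{elimination step} with index $k$ and sign $s$ replaces $(A,b)$ by the
reduced system
\begin{align}\label{elim}
\bar a_{ij}=a_{ij}+\frac{a_{ik}a_{kj}}{s-a_{kk}}\,,\qquad
\bar b_i=b_i+\frac{a_{ik}b_k}{s-a_{kk}}\qquad(i,j\ne k)\,.
\end{align}
If $s_k=s$, then deleting the $k$-th entry of $z(S)$ gives
$(I-\bar A\bar S)^{-1}\bar b$, where $\bar S$ consists of the other signs of $S$.
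Since $R_k<|s-a_{kk}|$, we have $\|\bar A\|_\infty\le\|A\|_\infty$.
The SGE assigns the sign of $b_k$ to each $k\in\Imax$, eliminates these indices, and
repeats this on the reduced system. By back substitution it returns $z(S)$, where $S$
collects the assigned signs.

We call an index $i$ \textit{frozen} for $(A,b)$ if $b_i\,z(S)_i>0$ for all
signatures $S$. We say that $A$ has the \textit{maximum property} if, for every
$b\ne\zero$, all $i\in\Imax$ are frozen. This is the same as saying that all matrices
$(I-AS)^{-1}$ are strictly diagonally dominant with a positive diagonal. The next
lemma is the induction of \cite{GBRS15,Rad16,RR20} in the form that we need.

\begin{lemma}\label{lem:ind}
\begin{enumerate}
\item Let $\mathcal C$ be a class of matrices of norm less than one that is closed
under elimination steps. If each pair $(A,b)$ with $A\in\mathcal C$ and $b\ne\zero$
has a frozen index, then the FN method terminates in $n+1$ iterations for all
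$A\in\mathcal C$.
\item The matrices with the maximum property form such a class, and the SGE is
correct for them.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We show by induction on $n$ that $S_k=S_{z^*}$ for all $k\ge n$. This is clear if
$b=\zero$. Otherwise let $i$ be frozen. Then $z^*_i$ and all $z^k_i$ with $k\ge1$
have the sign of $b_i$, which settles $n=1$. If $n>1$, eliminate $i$ with this sign.
Deleting the $i$-th entries turns $z^*$ into the solution of the reduced system and
$z^1,z^2,\dots$ into a sequence of FN iterates for it. Now apply the induction
hypothesis.

2. Let $\bar A$ arise by eliminating $k$, and let $c\ne\zero$ be a right hand side for
$\bar A$. Inserting a zero at position $k$ gives a vector $b$ with $\bar b=c$ and with
the same entries of maximal modulus. Hence $\bar A$ inherits the maximum property. In
particular, every sign assigned by the SGE is that of $z^*$, unless the current right
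hand side vanishes. In that case the remaining unknowns vanish and their signs do not
matter.
\end{proof}

\section{The unifying theorem revisited}\label{sec:unify}

Theorem 3.1 of \cite{RR20} asserts that, under any of the conditions (1)--(4), $z^*_i$
and $b_i$ have the same sign for all $i\in\Imax$.

\begin{example}\label{ex:sge}
The data
$$
A\equiv\frac25\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad
z^*\equiv\begin{bmatrix}4\\1\\4\end{bmatrix},\qquad
b\equiv\begin{bmatrix}2\\-11/5\\2\end{bmatrix}
$$
satisfy \eqref{ave} and condition (4). Here $\Imax=\{2\}$, but $b_2<0<z^*_2$.
\end{example}

The induction in \cite{RR20} assumes that an offending index can be taken to be the
first one. But reordering the unknowns in this way need not keep $A$ tridiagonal.
Symmetry and sparsity nevertheless enlarge the admissible norm, by the following
amount.

\begin{theorem}\label{thm:unify}
Let $d\ge2$ and let $A\in\Mn$ be such that $|A|$ is symmetric with at most $d$
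nonzero off-diagonal entries in each row. If
\begin{align}\label{cond}
\|A\|_\infty\le r<1\qquad\text{and}\qquad
\max_iR_i\ \le\ \frac{2d-1}{2d-2}\,(1-r)\,,
\end{align}
then $A$ has the maximum property. In particular, this holds if
$\|A\|_\infty\le\frac{2d-1}{4d-3}$.
\end{theorem}

The proof compares the graph of $A$ with the $d$-regular tree by means of a radial
test vector, a device familiar from random walks and graph spectra
\cite{Kes59,Nil91}.

\begin{proof}
Raise the diagonal of $|A|$ until all row sums equal $r$, and call the result $N$.
Then $I-N$ is symmetric positive definite, and $G\equiv(I-N)^{-1}$ satisfies
$G\ge\zero$ and $G\one=\one/(1-r)$.

Suppose that the claim fails. After scaling $b$, there are $i$ and $S$ such that
$b_i=\|b\|_\infty=1$ and $z\equiv z(S)$ has $z_i\le0$. From $z=b+ASz$ we get
$|z_i|\le-1+(N|z|)_i$, and $|z_j|\le1+(N|z|)_j$ for $j\ne i$. Hence
\begin{align}\label{green}
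(I-N)|z|\le\one-2e_i\,,\qquad\text{and so}\qquad
0\le|z_i|\le\frac1{1-r}-2G_{ii}\,.
\end{align}

To bound $G_{ii}$ from below, join $j\ne k$ by an edge if $a_{jk}\ne0$. Put
$\lambda\equiv1/(2d-1)$ and $v_j\equiv\lambda^{\operatorname{dist}(i,j)}$, with
$v_j=0$ outside the component of $i$. At the two ends of an edge $\{j,k\}$ the
entries of $v$ are equal or differ by the factor $\lambda$. Thus
$$
(v_j-v_k)^2\le\frac{(1-\lambda)^2}{1+\lambda^2}\,(v_j^2+v_k^2)\,.
$$
Condition \eqref{cond} says that $(1-\lambda)R_j\le1-r$ for all $j$. Therefore
\begin{align*}
v^\intercal(I-N)v
&=(1-r)\sum_jv_j^2+\sum_{j<k}N_{jk}(v_j-v_k)^2\\
&\le\sum_j\Big(1-r+\frac{(1-\lambda)^2}{1+\lambda^2}R_j\Big)v_j^2
\ \le\ (1-r)\,\frac{2-\lambda+\lambda^2}{1+\lambda^2}\sum_jv_j^2\,.
\end{align*}
At most $d(d-1)^{m-1}$ vertices have distance $m\ge1$ from $i$, and the graph is
finite. With $(d-1)\lambda=(1-\lambda)/2$ we obtain
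$$
\sum_jv_j^2\ <\ 1+\frac{d\lambda^2}{1-(d-1)\lambda^2}
\ =\ \frac{2(1+\lambda^2)}{2-\lambda+\lambda^2}\,.
$$
The Cauchy--Schwarz inequality for $Ge_i$ and $v$, in the inner product given by
$I-N$, now yields
\begin{align}\label{cs}
1=v_i^2\ \le\ G_{ii}\cdot v^\intercal(I-N)v\ <\ 2(1-r)\,G_{ii}\,.
\end{align}
This contradicts \eqref{green}. For the last statement take $r=(2d-1)/(4d-3)$. Then
the bound on $R_i$ in \eqref{cond} equals $r$.
\end{proof}

\section{Signed Gaussian elimination}\label{sec:sge}

Elimination creates fill-in, so it need not preserve the hypotheses of Theorem
\ref{thm:unify}. It does preserve the maximum property, which is all that we need.

\begin{theorem}\label{thm:sge}
Let $d\ge2$.
\begin{enumerate}
\item Under the hypotheses of Theorem \ref{thm:unify}, the SGE is correct for all $b$,
and the FN method terminates in $n+1$ iterations.
\item Let $\frac{2d-1}{2d-2}(1-r)<R\le r<1$. Then there are a vector $b$ and a symmetric
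matrix $A\ge\zero$, with at most $d$ nonzero off-diagonal entries per row,
$\|A\|_\infty=r$ and $\max_iR_i=R$, for which the SGE returns a wrong result.
For $d=2$ the matrix is tridiagonal.
\end{enumerate}
In particular, $\|A\|_\infty\le(2d-1)/(4d-3)$ is the optimal norm bound for the SGE in
this class, and $\|A\|_\infty\le3/5$ is the optimal one if $|A|$ is symmetric and
tridiagonal.
\end{theorem}

\begin{proof}
The first part follows from Theorem \ref{thm:unify} and Lemma \ref{lem:ind}.

For the second, take the rooted tree in which all inner vertices have degree $d$ and
all leaves have depth $h$. For $d=2$ this is a path. Put $a_{jk}\equiv R/d$ on the
edges, set the other off-diagonal entries to zero, and choose the diagonal so that all row sums
equal $r$. For $z\ge\zero$ the vector $b\equiv z-A|z|$ has the entries
$$
b_j=(1-r)z_j+\frac Rd\sum_{k\text{ adjacent to }j}(z_j-z_k)\,.
$$
Let $\lambda\equiv1/(2d-1)$ and $\beta\equiv(1-\lambda)R$, so that $\beta>1-r$. Set
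$z_j\equiv1-\lambda^m$ if $j$ has depth $m$. Using $\lambda^{-1}-(d-1)=d$, we find
$$
b_j=\begin{cases}
-\beta&\text{if }m=0,\\
(1-r)(1-\lambda^m)+\beta\lambda^m&\text{if }0<m<h,\\
(1-r)(1-\lambda^h)+\beta\lambda^{h-1}/d&\text{if }m=h.
\end{cases}
$$
For large $h$ all entries except the one at the root lie in $(0,\beta)$. Now raise the
root entry of $z$ from $0$ to a small $\varepsilon>0$ and update $b$. The root is still
the only element of $\Imax$, and $b$ is still negative there. So the SGE returns $z(S)$ for
a signature $S$ with a negative sign at the root. Since $z>\zero$, and since $A\ge\zero$ has no zero
column, we have $A(z-Sz)\ne\zero$. Thus $z(S)$ differs from the solution $z$.

The final statement is the case $R=r$.
\end{proof}

Letting $d$ grow shows that symmetry alone does not help the SGE. The choice $R=r$
gives symmetric counterexamples for every $r\in(1/2,1)$. A value of $R$ slightly below $r/2$
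gives symmetric, strictly diagonally dominant ones for every $r\in(2/3,1)$.

\section{Full step Newton method}\label{sec:fn}

The SGE has to know which sign is safe. For the FN method it is enough that some sign
settles in each iteration. This gives it a larger range under both (3) and (4).

\subsection{Diagonally dominant matrices}

\begin{theorem}\label{thm:row}
Let $A\in\Mn$ satisfy
\begin{align}\label{parabola}
|a_{ii}|<1\qquad\text{and}\qquad a_{ii}^2+2R_i\le1\qquad\text{for all }i\in[n]\,.
\end{align}
Then $\|A\|_\infty<1$, and the FN method terminates in $n+1$ iterations.
\end{theorem}

We locate a settling sign by the oscillation of the iterates instead of the size of
$b$. An oscillation estimate for single sign changes is used in
\cite[Lem.~4.2]{CX26}.

\begin{proof}
First, $|a_{ii}|+R_i\le1-(1-|a_{ii}|)^2/2<1$. For $k\ge1$ put
$y^k_i\equiv b_i+\sum_{j\ne i}a_{ij}w^k_j$. By \eqref{fn},
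$$
y^k_i=(1-a_{ii}s^{k-1}_i)\,z^k_i=(s^{k-1}_i-a_{ii})\,w^k_i\,.
$$
In particular, $y^k_i$ has the sign of $z^k_i$. Let $F_t$ be the set of indices $i$ for
which $s^k_i$ is constant on $k\ge t$. These sets increase with $t$, so $F_t=F_{t+1}$
for some $t\in\{0,\dots,n\}$. Fix this $t$.

In what follows, extrema are taken over all times $k>t$, and $\osc$ denotes maximum
minus minimum. The extrema exist because only finitely many values occur. Put
$W\equiv\max_i\osc(w_i)$. If $W=0$, then $z^{t+1}=z^{t+2}$ by \eqref{fn}, and we are
done. So assume $W>0$, and let $J$ be the set of indices with $\osc(w_i)=W$.

Let $i\in J$, and let $k,l>t$ be any times with $w^k_i-w^l_i=W$. Note that
$\osc(y_i)\le R_iW$. If $s_i^{k-1}=s_i^{l-1}$, we would get
$W\le R_iW/(1-|a_{ii}|)<W$. So these signs differ, and $i\notin F_t=F_{t+1}$. This
means that $\min y_i<0\le\max y_i$. Hence $|y^m_i|\le\osc(y_i)$ for all $m>t$, and
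$$
W\le\frac{|y^k_i|}{|s_i^{k-1}-a_{ii}|}+\frac{|y^l_i|}{|s_i^{l-1}-a_{ii}|}
\le\frac{2\osc(y_i)}{1-a_{ii}^2}\le\frac{2R_iW}{1-a_{ii}^2}\le W\,.
$$
Thus $|y_i^k|=|y_i^l|=\osc(y_i)=R_iW>0$. This has two consequences for every $i\in J$
and $m>t$.
\begin{enumerate}
\item[(a)] We have $\max y_i=0$. If $w^m_i$ is extremal, then $y^m_i=\min y_i<0$.
\item[(b)] If $y^m_i$ is extremal, then each $j\ne i$ with $a_{ij}\ne0$ lies in $J$,
and $w^m_j$ is extremal.
\end{enumerate}
For (b), take a time $m'$ of the opposite extremum of $y_i$. Then
$|y^m_i-y^{m'}_i|=R_iW$ forces $|w^m_j-w^{m'}_j|=W$.

Since $R_i>0$ on $J$, it follows from (b) that $J$ contains a closed path
$i_1,i_2,\dots,i_p,i_1$ along nonzero off-diagonal entries of $A$. Choose $m>t$ with
$y^m_{i_1}=0$. Applying (b) and (a) in turn around this path gives $y^m_{i_1}<0$, a
contradiction.
\end{proof}

The bound on $R_i$ in \eqref{parabola} is optimal for every size of the diagonal.
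For $\delta=0$ the next example is the one in \cite[Sec.~7]{GBRS15}.

\begin{proposition}\label{prop:cyc}
Let $0\le\delta<1$, and let $R$ be larger than, and sufficiently close to,
$(1-\delta^2)/2$. Let $P\in\Mn$ be the cyclic shift, $(Pz)_i=z_{i-1}$ with indices
modulo $n$. For all large $n$, the FN method for $A\equiv\delta I+RP$ and
$b\equiv\one$ has a cycle of length $n$.
\end{proposition}

\begin{proof}
We may assume $\delta+R<1$. Put $c\equiv1/(1-\delta-R)$. If $s_n$ is the only negative
sign of $S$, then $z\equiv z(S)$ satisfies $\|z\|_\infty\le c$ and
\begin{gather*}
(1-\delta)z_1=1-Rz_n\,,\qquad(1+\delta)z_n=1+Rz_{n-1}\,,\\
(1-\delta)z_i=1+Rz_{i-1}\qquad(1<i<n)\,.
\end{gather*}
The last equation reads $z_i-c=\frac R{1-\delta}(z_{i-1}-c)$. As $n\to\infty$ we
therefore get
$$
z_{n-1}\to c\,,\qquad z_n\to\frac{1-\delta}{1+\delta}\,c\,,\qquad
z_1\to\frac{1-\delta^2-2R}{1-\delta^2}\,c\,.
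$$
By the choice of $R$ the last limit lies in $(-1,0)$. For large $n$ we thus have
$-1<z_1<0$, and the equations give $z_2,\dots,z_n>0$. So one iteration moves the
negative sign on by one position. The data are invariant under cyclic shifts, so this
repeats forever.
\end{proof}

\begin{corollary}\label{cor:sdd}
If $A$ is strictly diagonally dominant with $\|A\|_\infty\le2\sqrt2-2$, then the FN
method terminates in $n+1$ iterations. For every $r>2\sqrt2-2$ it has a cycle for some
$b$ and some strictly diagonally dominant $A$ with $\|A\|_\infty<r$.
\end{corollary}

\begin{proof}
Put $\alpha\equiv\sqrt2-1$, so that $\alpha^2+2\alpha=1$. The hypotheses give
$R_i\le\alpha$ and $|a_{ii}|\le2\alpha-R_i$. The function $x\mapsto(2\alpha-x)^2+2x$
increases on $[0,\alpha]$ and equals $1$ at $\alpha$. This proves \eqref{parabola}.
Conversely, take $\delta$ slightly larger than $\alpha$. Then $(1-\delta^2)/2<\alpha$,
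so Proposition \ref{prop:cyc} applies with some $R<\alpha$. Its matrix is strictly
diagonally dominant and has norm less than $\delta+\alpha$.
\end{proof}

\subsection{Symmetric tridiagonal matrices}

\begin{example}\label{ex:fn}
Condition (4) holds, with $\|A\|_\infty=9/10$, for
$$
A\equiv\frac1{10}\begin{bmatrix}-4&-5&0\\5&0&-4\\0&4&-5\end{bmatrix},\qquad
b\equiv\frac1{10}\begin{bmatrix}10\\9\\6\end{bmatrix}.
$$
Substitution into \eqref{fn} shows that the FN method runs cyclically through
$$
\frac1{601}\begin{bmatrix}-5\\1216\\1694\end{bmatrix},\qquad
\frac1{621}\begin{bmatrix}1105\\-84\\226\end{bmatrix},\qquad
\frac1{1501}\begin{bmatrix}1895\\2304\\-14\end{bmatrix}.
$$
\end{example}

In higher dimensions the norm can be lowered towards $2/3$. We let every third entry be
negative and move this pattern by one position per iteration.

\begin{theorem}\label{thm:cycle}
Let $2/3<r<1$. For all large $n$ there are $b\in\R^n$ and a symmetric tridiagonal
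$A\in\Mn$, with zero diagonal and $\|A\|_\infty<r$, for which the FN method has a cycle
of length three. No iterate of this cycle has a zero entry. Hence the cycle persists
under small perturbations of $A$ and $b$.
\end{theorem}

\begin{proof}
Let $L\in\Mn$ have ones on the subdiagonal and zeros elsewhere, and put
$U\equiv L^\intercal$. We first take $A\equiv a(L-U)$ with $0<a<r/2$. For vectors
$x,y>\zero$, to be chosen below, define $z^k$ by the following table. Its last row then gives
$w^k=S_{k-1}z^k$.
$$
\begin{array}{c|rrr}
k-i \bmod 3&0&1&2\\\hline
z^k_i&-1&x_i&y_i\\
w^k_i&-1&-x_i&y_i
\end{array}
$$
In these three cases $(z^k-Aw^k)_i$ is the $i$-th entry of
$$
-\one+a(Lx+Uy)\,,\qquad x-aLy-aU\one\,,\qquad y+aL\one-aUx\,,
$$
respectively. If the three vectors coincide, we call them $b$, and the $z^k$ form a
cycle by \eqref{fn}. They coincide if and only if
\begin{align}\label{wave}
(aM-I)\begin{bmatrix}x\\y\end{bmatrix}
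=\begin{bmatrix}\one-aU\one\\\one+aL\one\end{bmatrix},\qquad\text{where}\quad
M\equiv\begin{bmatrix}L&L+U\\L+U&U\end{bmatrix}.
\end{align}
The right hand side is positive, and we need a positive solution.

The matrix $M$ is nonnegative, and it is irreducible for $n\ge3$. Indeed, its
off-diagonal blocks form two undirected paths $x_1,y_2,x_3,\dots$ and
$y_1,x_2,y_3,\dots$, which the entries $M_{21}$ and $M_{32}$ join in both directions.
By the Perron--Frobenius theorem, $\rho(M)$ is a simple eigenvalue with an entrywise positive
spectral projector. The matrix $(a\rho(M)-1)(aM-I)^{-1}$ tends to this projector as $a$
decreases to $1/\rho(M)$. So $(aM-I)^{-1}>\zero$ for $a$ slightly larger than
$1/\rho(M)$. (This is the matrix form of the anti-maximum principle \cite{CP79}.)
As $r/2>1/3$, it remains to bound $\rho(M)$ from below by a quantity that tends to $3$.

Let $n\ge4$ and $\omega\equiv\pi/n$. Since $\frac12\tan\omega<\sin\omega$, there is
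$\gamma\in(0,\omega/2)$ with $\sin2\gamma=\frac12\tan\omega$. Then
$$
\mu\equiv\mathrm e^{-\mathrm i\omega}+2\,\mathrm e^{2\mathrm i\gamma}\cos\omega
=(1+2\cos2\gamma)\cos\omega
$$
is real. By this identity and its conjugate, the sequences
$p_j\equiv\sin((j-\frac12)\omega-\gamma)$ and
$q_j\equiv\sin((j-\frac12)\omega+\gamma)$ satisfy
$$
p_{j-1}+q_{j-1}+q_{j+1}=\mu p_j\,,\qquad p_{j-1}+p_{j+1}+q_{j+1}=\mu q_j\,.
$$
They are positive for $j\in[n]$ and negative for $j=0$ and $j=n+1$. So the positive
vector $\xi\equiv(p_1,\dots,p_n,q_1,\dots,q_n)^\intercal$ satisfies $M\xi\ge\mu\xi$.
Hence $\rho(M)\ge\mu$, and $\mu\to3$ as $n\to\infty$.

Finally, let $T$ be the signature with entries $(-1)^i$. Then $TA$ is symmetric. As no
$z^k$ has a zero entry, $S_{Tz^k}=TS_k$, and the vectors $Tz^k$ form a cycle for
$(TA,Tb)$.
\end{proof}

No cycle of this kind exists below $2/3$, even for dense $A$. Symmetry is essential here,
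since the nonsymmetric example in \cite[Sec.~6]{RR20} has a cycle of length three at
norm $5/8$.

\begin{theorem}\label{thm:nocycle}
Let $|A|$ be symmetric with $\|A\|_\infty<2/3$. Then every cycle of the FN method has a
coordinate whose sign is not constant, but is the same in some three consecutive
iterates. In particular, there is no cycle of length at most three.
\end{theorem}

\begin{proof}
Put $N\equiv|A|$ and $r\equiv\|A\|_\infty$, so that $\|N\|_2=\rho(N)\le r$. Suppose that
a cycle has no such coordinate. Let $X_k$ be the set of those $i$ whose sign is not
constant on the cycle and for which $s^k_i=s^{k+1}_i$. Define nonnegative vectors
$p^k,q^k$ with disjoint supports by
$$
p^k_i\equiv|z^{k+1}_i-z^k_i|\quad(i\notin X_k)\,,\qquad
q^k_i\equiv|z^k_i|+|z^{k+1}_i|\quad(i\in X_k)\,,
$$
all other entries being zero. Then $|w^{k+1}-w^k|\le p^k+q^k$. Indeed, equality holds in
coordinates of constant sign, and in all others the right hand side is
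$|z^k_i|+|z^{k+1}_i|$. By \eqref{fn} we obtain
\begin{align}\label{pq}
p^k\le|z^{k+1}-z^k|\le N(p^k+q^k)\,.
\end{align}
As $N$ is symmetric and nonnegative, it follows for $p=p^k$ and $q=q^k$ that
$$
\|p\|_2^2\le p^\intercal N(p+q)\le(p+\tfrac12q)^\intercal N(p+\tfrac12q)
\le r\big(\|p\|_2^2+\tfrac14\|q\|_2^2\big)\,.
$$

Let $i\in X_k$. By assumption, coordinate $i$ changes its sign both in the step from $k-1$ to $k$
and in the step from $k+1$ to $k+2$. We have
$(q^k_i)^2\le2(z^k_i)^2+2(z^{k+1}_i)^2$. Charge the first summand to the former step and
the second to the latter. A sign change from $l$ to $l+1$ is then charged at most
$2(z^l_i)^2+2(z^{l+1}_i)^2\le2(p^l_i)^2$. Summation over one period gives
$\sum_k\|q^k\|_2^2\le2\sum_k\|p^k\|_2^2$, and so
$$
\sum_k\|p^k\|_2^2\ \le\ \frac{3r}2\sum_k\|p^k\|_2^2\,.
$$
Since $r<2/3$, all $p^k$ and $q^k$ vanish. By \eqref{pq} the iterates are constant,
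a contradiction.
\end{proof}

For cycles of arbitrary length we have the following weaker bound. It rests on the fact that
the extremal configuration in Theorem \ref{thm:unify} cannot occur at two adjacent
indices.

\begin{theorem}\label{thm:beyond}
There is an $\eta>0$, independent of $n$, such that the FN method terminates in $n+1$
iterations whenever $|A|$ is symmetric and tridiagonal with
$\|A\|_\infty\le3/5+\eta$.
\end{theorem}

\begin{proof}
For $r<1$ let $\mathcal T_r$ be the class of tridiagonal $A$ with symmetric $|A|$ and
$\|A\|_\infty\le r$. By \eqref{elim}, eliminating $k$ only changes entries with
$i,j\in\{k-1,k+1\}$, and the two new off-diagonal entries have equal moduli. So
$\mathcal T_r$ is closed under elimination steps. If the claim is false, Lemma
\ref{lem:ind} provides, for each $m\ge3$, a pair $(A^{(m)},b^{(m)})$ without a frozen
index, where $A^{(m)}\in\mathcal T_{3/5+1/m}$ and $b^{(m)}\ne\zero$.

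For a signature $T$, the pairs $(A,b)$ and $(TA,Tb)$ have the same frozen indices,
because $(I-TAST)\,Tz(S)=Tb$. After a scaling and a shift of the indices we may
therefore assume $\zero\le b^{(m)}\le\one$ and $b^{(m)}_0=1$. Extend the data by zeros to
the index set $\Z$, and pass to a subsequence that converges entrywise to $(A,b)$. Then
$|A|$ is symmetric and tridiagonal with row sums at most $3/5$. Moreover,
$\zero\le b\le\one$ and $b_0=1$.

Let $i$ be any index with $b_i=1$. For large $m$ we have $b^{(m)}_i>0$, and $i$ is not
frozen. So some signature gives a vector $z(S)$ with $z(S)_i\le0$. These vectors are
uniformly bounded. Along a further subsequence we obtain bounded sequences $z,w$ with
$$
z=b+Aw\,,\qquad|w|=|z|\,,\qquad z_i\le0\,.
$$
Now repeat the proof of Theorem \ref{thm:unify} on $\Z$, with $d=2$, $r=3/5$ and
$v_j=3^{-|j-i|}$. The operator $N$ has norm at most $3/5$ on both $\ell^2(\Z)$ and
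$\ell^\infty(\Z)$, so $G=\sum_{k\ge0}N^k$ is defined on both. We obtain \eqref{green},
and \eqref{cs} with a weak inequality in place of the strict one. They say that
$G_{ii}\le5/4$ and $G_{ii}\ge5/4$, respectively.

So the Cauchy--Schwarz inequality is an equality, which gives $Ge_i=\frac54v>\zero$.
In particular, no entry $a_{j,j\pm1}$ vanishes. Since the $i$-th row of $G$ is positive,
we also have $(I-N)|z|=\one-2e_i$ in \eqref{green}. Thus $|z|=\frac52(\one-v)$, and
$w_k\ne0$ for all $k\ne i$. Moreover, all row estimates that led to \eqref{green} are
equalities. This means that
$$
b_j=1\,,\qquad a_{jk}w_k\ge0\,,\qquad a_{ik}w_k\le0
\qquad\text{for all }j\ne i\text{ and all }k\,.
$$
Taking $k=i+1$ and $k=i+2$, we conclude that
$$
a_{i,i+1}\,a_{i+2,i+1}<0\qquad\text{and}\qquad a_{i+1,i+2}\,a_{i+3,i+2}>0\,.
$$
For $i=0$ this shows $b_1=1$ and $a_{12}a_{32}>0$. So the argument also applies to $i=1$,
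where it gives $a_{12}a_{32}<0$, a contradiction.
\end{proof}

\section{Comparison of both solvers}\label{sec:compare}

Define the threshold of a solver on a class of matrices as the supremum of all $r<1$
such that it solves \eqref{ave} for every $A$ in the class with $\|A\|_\infty\le r$, for
every $b$ and, in the case of the FN method, from every starting point. The table
lists the thresholds. The starred ones are due to \cite{GBRS15,Rad16}.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
class&bound in \cite{RR20}&SGE&FN\\\hline
all matrices&$1/2$&$1/2\,^*$&$1/2\,^*$\\
strictly diagonally dominant&$2/3$&$2/3\,^*$&$2\sqrt2-2$\\
$|A|$ symmetric and tridiagonal&$1$&$3/5$&in $(3/5,\,2/3]$
\end{tabular}
\end{center}

The two thresholds agree for general matrices. In both structured classes the FN
method has the strictly larger one, so no criterion common to both solvers can be sharp
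for it there.

The last entry of the table remains open. By Theorem \ref{thm:nocycle}, an example below
$2/3$ would need a cycle of length at least four in which some coordinate of nonconstant sign
keeps its sign for three consecutive iterates. We do not know such an example, even for
dense matrices with symmetric $|A|$.

\end{document}
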